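\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\w}{\mathbf w}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\essinf}{\operatorname{essinf}}

\title[Error estimates for constrained Consensus Based Optimization]{Mean-square error estimates for the Constrained Consensus Based Optimization algorithm and an Application to Finance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

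\begin{abstract}
We study the predictor-corrector Consensus Based Optimization (CBO) algorithm of Bae, Ha, Kang, Lim, Min and Yoo, in which $N$ particles driven by a common noise are projected onto a closed convex set. Their error estimate controls only the essential infimum of the final objective value, and it needs an initial variance of order $\beta^{-2}$, where $\beta$ is the inverse temperature. In the same parameter range, we prove that the consensus state converges in mean square to the global minimizer as $\min\{\beta,N\}\to\infty$. The time step and the bounded initial law are fixed, and the minimizer is assumed to be well separated and to lie in the initial support. For Lipschitz objectives with growth of order $q>1$ on a compact set, the error is at most $(\log\min\{\beta,N\})^{-\theta+o(1)}$ with an explicit $\theta$. This exponent is attained for weak bounded noise. The main step is an information-theoretic proof that the diameter of the swarm decays at the same exponential rate as the distance between two particles, uniformly in $N$ and $\beta$. For Sharpe ratio maximization on the simplex we obtain an algebraic rate.
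\end{abstract}

\maketitle

\section{Introduction}

Consensus Based Optimization (CBO) is a derivative-free method for minimizing a non-convex function $L$ \cite{CCTT,CJLZ,PTTM}. A swarm of $N$ particles drifts toward an average of its members with weights proportional to $e^{-\beta L}$, and it explores through a noise that vanishes at consensus. Ha, Jin and Kim \cite{HJK1,HJK2} analyzed the time-discrete algorithm with a noise common to all particles. Bae, Ha, Kang, Lim, Min and Yoo \cite{B} added a projection onto a closed convex feasible set and applied the method to portfolio selection. A variant with an average drift appears in \cite{B2}.

The main theorem of \cite{B}, Theorem 3.6 there, states that the consensus state $\w_\infty$ satisfies $\essinf L(\w_\infty)\le \min L+E(\beta)$, where $E(\beta)\to0$ as $\beta\to\infty$. It has two limitations. First, an essential infimum does not describe a typical run. Second, in dimension at least two its hypothesis forces the initial variance to be $O(\beta^{-2})$, so one cannot let $\beta\to\infty$ for a fixed nondegenerate initial law. The recent common-noise estimate of Herty, Huang and Kouhkouh \cite{HHK} is also a bound on an essential infimum for well-prepared data.

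Stronger conclusions are known for other forms of CBO. For independent noises without constraints, Fornasier, Klock and Riedl \cite{FKR} and Bonandin, Riedl and Veneruso \cite{BRV} prove global convergence at a finite time horizon, with a small time step and with $N$ large depending on $\beta$. Mean-field results with constraints are given in \cite{BCFHW,BHP}. Long-time estimates are available in continuous time \cite{GHKV} and for a clipped scheme with additive noise \cite{BDP}. Byeon, Ha and Won \cite{BHW} obtain a guarantee in probability, also with projections, after replacing the weighted average by a single best particle. The best value is then monotone in time, which is not the case for the algorithm of \cite{B}.

In this work we keep the algorithm of \cite{B} and its whole parameter range. Let $\rho<1$ be the mean-square contraction factor of one step, and let $\Lambda=\min\{\beta,N\}$. Our main result, Theorem \ref{T:main}, first shows that the estimate of \cite{B} holds with $E(\beta)=0$ and with no condition linking $\beta$ to the initial law. It then shows that
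\[
\E\|\w_\infty-\w^*\|^2\to0\qquad\text{as }\Lambda\to\infty
\]
for a well-separated minimizer $\w^*$ in the support of a bounded initial law. The minimizer may lie on the boundary, and no relation between $\beta$ and $N$ is imposed. If $L$ grows with order $q>1$ away from $\w^*$ on a compact feasible set, the rate is
\[
(\log\Lambda)^{-\theta+o(1)},\qquad \theta=\frac{\log(1/\rho)}{\log q}.
\]
Theorem \ref{T:sharp} shows that this is the exact worst-case rate for weak bounded noise, and that the worst-case rate is logarithmic for Gaussian noise too. Under additional structure, which the portfolio problem has, the rate is algebraic.

The main obstacle comes from the projection. Two fixed particles approach each other in mean square. The weights, however, can select exceptional particles depending on the noise, so we must control the diameter of the swarm. Without a projection the swarm is an affine image of its initial state, and this is easy. With a projection, summing over pairs loses a power of $N$, which our error estimate cannot afford. Theorem \ref{T:cons} removes this loss by means of a Lyapunov functional on connected sets, built from the mutual information of a Gaussian channel at all scales. We use the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL} and a coordinatewise form of Costa's concavity of entropy power \cite{Co,PP}. A related functional, the largest integrated Bayes risk of a set, appears in Zadik's proof of the majorizing measure theorem \cite{Z}. To our knowledge, the contraction property in Lemma \ref{L:drift} is new.

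\vspace{0.2cm}
The paper has three further sections. Section \ref{sec:2} recalls the algorithm. In Section \ref{sec:3} we prove the uniform consensus estimate, the error estimate and its sharpness. Section \ref{sec:4} treats portfolio selection.

\vspace{0.3cm}
\noindent Notation: We write $[N]=\{1,\dots,N\}$ and $\mathbf 1=(1,\dots,1)$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The product $\odot$ and square roots of vectors are taken coordinatewise. Mutual information and relative entropy, with natural logarithms, are denoted by $I$ and $\KL$; see \cite{CT} for their standard properties. Constants $c,C>0$ may change from line to line and never depend on $\beta$, $N$ or the time index.

\section{The projected CBO algorithm on a convex feasible set}\label{sec:2}

Let $\cS\subset\R^d$ be nonempty, closed and convex, with Euclidean projection $\Pi_\cS$. Let $L:\cS\to\R$ be Lipschitz with constant $C_L$. When $L$ has a global minimizer $\w^*$, we set $L^*=L(\w^*)$ and $f=L-L^*$. The algorithm of \cite{B} can be written as
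\begin{equation}\label{CBO}
\begin{cases}
\w^i_{n+1}=T_n(\w^i_n),\qquad T_n(x):=\Pi_\cS\big[\bar\w_n+\xi_n\odot(x-\bar\w_n)\big],\qquad i\in[N],\vspace{.2cm}\\
\displaystyle\bar\w_n=\sum_{i=1}^Np_n^i\w_n^i,\qquad p_n^i=\frac{e^{-\beta L(\w_n^i)}}{\sum_{j=1}^Ne^{-\beta L(\w_n^j)}},\qquad \xi_n^l=1-\lambda h+\sigma\sqrt h\,\eta_n^l .
\end{cases}
\end{equation}
Here $\lambda,\sigma,h,\beta>0$. The variables $\eta_n^l$, $n\ge0$, $l\in[d]$, are i.i.d.\ with mean zero and variance one. They are independent of the initial data $\w_0^i\in\cS$. We let $\cF_n$ be generated by the initial data and $\eta_0,\dots,\eta_{n-1}$. Throughout we assume
\begin{equation}\label{rho}
\rho:=\E[(\xi_0^1)^2]=(1-\lambda h)^2+\sigma^2h<1 .
\end{equation}
This is exactly the condition $2\lambda>\sigma^2$, $h<(2\lambda-\sigma^2)/\lambda^2$ of \cite{B}.

Since $\Pi_\cS$ is $1$-Lipschitz and fixes $\w_n^i$,
\begin{equation}\label{step}
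\|\w_{n+1}^i-\w_n^i\|\le\|\xi_n-\mathbf 1\|\,\|\w_n^i-\bar\w_n\| .
\end{equation}
The diameter of the swarm is denoted by $\cD_n:=\max_{i,j}\|\w_n^i-\w_n^j\|$.

\section{Consensus and error estimates on a convex domain}\label{sec:3}

We begin with some facts on Gaussian channels. Let $X$ have a finitely supported law $\mu$ on $\R^d$, and let $Z$ be an independent standard Gaussian vector. For $a\in[0,\infty)^d$ set
\[
Y_a:=\sqrt a\odot X+Z,\qquad J_\mu(a):=I(X;Y_a).
\]
For a scalar $t$ we write $J_\mu(t)=J_\mu(t\mathbf 1)$. Two observations with parameters $a,a'$ and independent noises are equivalent to one observation with parameter $a+a'$. Indeed, a rotation of each pair of coordinates turns them into the latter observation together with pure noise. We also use the identity of Guo, Shamai and Verd\'u \cite{GSV}, applied conditionally on the other coordinates of $Y_a$:
\begin{equation}\label{immse}
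\frac{\partial J_\mu}{\partial a_l}(a)=\frac12\,\E\operatorname{Var}(X_l\mid Y_a).
\end{equation}
Part (i) of the next lemma is due to \cite{AL}, and part (ii) is a variant of the results in \cite{Co,PP}. We include the short proofs.

\begin{lemma}\label{L:info}
The following assertions hold.
\begin{enumerate}
\item[(i)] If $T:\R^d\to\R^d$ is $1$-Lipschitz, then $J_{T_\#\mu}(t)\le J_\mu(t)$ for all $t\ge0$.
\item[(ii)] The function $a\mapsto e^{2J_\mu(a)}$ is concave in each coordinate separately.
\item[(iii)] $J_\mu(a)\le\frac d2\log\big(1+\|a\|_\infty(\diam\operatorname{supp}\mu)^2\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Observe $(X,T(X))\in\R^{2d}$ with parameter $((1-s)t\mathbf 1,st\mathbf 1)$, $0\le s\le1$, and call the observation $Y$. By \eqref{immse}, the derivative of the mutual information in $s$ is
\[
\frac t2\,\E\big[\operatorname{tr}\operatorname{Cov}(T(X)\mid Y)-\operatorname{tr}\operatorname{Cov}(X\mid Y)\big].
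\]
This is nonpositive, because the trace of a covariance is half the mean squared distance between two independent samples.

(ii) Fix $a$ and $l$, and put $v=\E\operatorname{Var}(X_l\mid Y_a)$. Let $Z'$ be an independent standard normal variable and $s\ge0$. The chain rule, the Gaussian maximum entropy bound and Jensen's inequality give
\[
J_\mu(a+se_l)-J_\mu(a)=I(X;\sqrt sX_l+Z'\mid Y_a)\le\tfrac12\log(1+sv).
\]
By \eqref{immse}, the function $e^{2J_\mu}$ of $a_l$ therefore lies below each of its tangent lines to the right of the point of tangency. Such a function is concave. Otherwise, after subtracting a chord, it would vanish at both ends of an interval and have a negative interior minimum. The horizontal tangent there gives a contradiction at the right end.

(iii) This is the Gaussian maximum entropy bound.
\end{proof}

Next we let the law of $X$ depend on a random channel parameter $A$. The point of the following lemma is that the gain from this dependence is offset by the information that a coarse observation of $X$ reveals about $A$.

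\begin{lemma}\label{L:scale}
Let $P$ be a product probability measure with finite support $\mathcal A\subset[0,M]^d$ and mean $\mathbf 1$. Let $(A,X)$ take finitely many values in $\mathcal A\times\R^d$. Denote by $Q$ the law of $A$, by $\mu$ the law of $X$, and by $\mu_a$ the law of $X$ given $A=a$. Set $\iota(t)=I(A;\sqrt tX+Z)$, with $Z$ independent of $(A,X)$. Then for all $\kappa,t>0$,
\[
\sum_aQ(a)J_{\mu_a}(ta)\le J_\mu((1+\kappa)t)+\frac12\KL(Q\|P)+C\sqrt{\iota((\kappa+M)t)-\iota(\kappa t)},
\]
where $C$ depends only on $d$, $M$ and $\kappa$.
\end{lemma}

\begin{proof}
Replacing $X$ by $\sqrt tX$, we may take $t=1$. Let $Y=\sqrt\kappa X+Z_0$ with a further independent standard Gaussian vector $Z_0$. Let $\nu_y$ and $\nu_{y,a}$ be the laws of $X$ given $Y=y$ and given $(Y,A)=(y,a)$. Since $I(X;Y\mid A)=I(X;Y)-I(A;Y)$, the left side of the claim is
\begin{equation}\label{s1}
I(X;Y_A\mid A)\le I(X;Y,Y_A\mid A)=J_\mu(\kappa)-\iota(\kappa)+\E J_{\nu_{Y,A}}(A).
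\end{equation}

We first replace $\nu_{Y,A}$ by $\nu_Y$. Fix $(y,a)$, and let $u$ and $v$ be the densities of $Y_a$ when $X$ has law $\nu_{y,a}$ and $\nu_y$, respectively. Put $\phi=-\log v-\frac d2\log(2\pi)$. By Jensen's inequality,
\begin{equation}\label{phi}
0\le\phi(z)\le\frac12\int\|z-\sqrt a\odot x'\|^2\,\nu_y(dx').
\end{equation}
We use $-\int u\log u\le-\int u\log v$ and $\int(\sqrt u-\sqrt v)^2\le\KL(u\|v)$ to get
\[
J_{\nu_{y,a}}(a)-J_{\nu_y}(a)\le\int\phi\,(u-v)\le2\int\phi\sqrt u\,|\sqrt u-\sqrt v|\le2\Big(\int\phi^2u\Big)^{1/2}\KL(u\|v)^{1/2}.
\]
We now average over $(Y,A)$. Given $Y$, draw $X'$ from $\nu_Y$ independently of everything else. Both $Y-\sqrt\kappa X$ and $Y-\sqrt\kappa X'$ are standard Gaussian vectors. Hence \eqref{phi} yields
\[
\E\int\phi^2u\le\frac14\E\|Z+\sqrt A\odot(X-X')\|^4\le\frac14\big(1+2\sqrt{M/\kappa}\big)^4\,\E\|Z\|^4 .
\]
By data processing, $\KL(u\|v)$ can only increase if both input laws are observed with parameter $M\mathbf 1$ instead of $a$. Thus
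\[
\E\KL(u\|v)\le I(A;Y_{M\mathbf 1}\mid Y)=\iota(\kappa+M)-\iota(\kappa).
\]
The Cauchy--Schwarz inequality now gives
\begin{equation}\label{s2}
\E J_{\nu_{Y,A}}(A)\le\E J_{\nu_Y}(A)+C\sqrt{\iota(\kappa+M)-\iota(\kappa)} .
\end{equation}

Since $P$ is a product measure, Lemma \ref{L:info}(ii) and Jensen's inequality in each coordinate give $\sum_aP(a)e^{2J_{\nu_y}(a)}\le e^{2J_{\nu_y}(1)}$ for every $y$. We apply the Gibbs variational inequality $\int g\,dQ'\le\KL(Q'\|P)+\log\int e^g\,dP$, with $Q'$ the law of $A$ given $Y=y$. Averaging over $y$, we obtain
\begin{equation}\label{s3}
2\,\E J_{\nu_Y}(A)\le2\,\E J_{\nu_Y}(1)+\iota(\kappa)+\KL(Q\|P).
\end{equation}
Finally, $J_\mu(\kappa)+\E J_{\nu_Y}(1)=J_\mu(1+\kappa)$ by the chain rule. We combine \eqref{s1}, \eqref{s2} and \eqref{s3}, and drop the remaining term $-\iota(\kappa)/2$.
\end{proof}

For a nonempty compact set $K\subset\R^d$ and $0<\eps\le\frac12$, we define
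\[
\Psi_\eps(K):=\sup_\mu\,2\eps^2\int_0^\infty J_\mu(t)\,\frac{dt}{t^{1+\eps}},\qquad V_\eps(K):=\Psi_\eps(K)^{1/\eps},
\]
where $\mu$ ranges over the finitely supported laws on $K$. Mutual information is lower semicontinuous under convergence in law. By Fatou's lemma, the supremum may thus be restricted to rational weights and to atoms in a countable dense subset of $K$. This gives the measurability needed below.

\begin{lemma}\label{L:V}
We have $V_\eps(sK+x)=s^2V_\eps(K)$ for $s\ge0$ and $x\in\R^d$, and $V_\eps(T(K))\le V_\eps(K)$ for every $1$-Lipschitz map $T$. If $K$ is connected, then
\[
(2\pi e)^{-1}(\diam K)^2\le V_\eps(K)\le C_{d,\eps}(\diam K)^2 .
\]
\end{lemma}

\begin{proof}
The scaling is a change of variable in $t$. Every finitely supported law on $T(K)$ is the image of one on $K$, so monotonicity follows from Lemma \ref{L:info}(i). The upper bound follows from Lemma \ref{L:info}(iii).

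For the lower bound, let $\diam K=1$. Since $K$ is connected, its orthogonal projection onto the line through a diametral pair is a unit segment. It therefore suffices to treat a unit segment. If $U$ is uniform on $[0,1]$ and $Z'$ is an independent standard normal variable, then $I(U;\sqrt tU+Z')\ge\frac12\log\frac t{2\pi e}$, because adding $Z'$ does not decrease differential entropy. Approximating $U$ by $\lfloor kU\rfloor/k$ and using Fatou's lemma, we find
\[
\Psi_\eps(K)\ge\eps^2\int_{2\pi e}^\infty\log\Big(\frac t{2\pi e}\Big)\frac{dt}{t^{1+\eps}}=(2\pi e)^{-\eps}.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:drift}
For every $\rho'>\rho$ there is $\eps\in(0,\frac12]$, depending only on $d$, $\rho'$ and the law of $\xi_0^1$, such that every nonempty compact connected set $K\subset\R^d$ satisfies
\[
\E\,V_\eps(\xi_0\odot K)\le\rho'\,V_\eps(K).
\]
\end{lemma}

\begin{proof}
We may assume $\diam K=1$.

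\smallskip\noindent\emph{Step A (finitely many values).} Let $P$, $\mathcal A$ and $M$ be as in Lemma \ref{L:scale}, and let $\kappa>0$. Put $R(a)=V_\eps(\sqrt a\odot K)/V_\eps(K)$. We claim that
\begin{equation}\label{claim}
\log\sum_aP(a)R(a)\le\kappa+C\sqrt\eps .
\end{equation}
In this step, $C$ depends only on $d$, $P$ and $\kappa$.

Take any law $Q$ on $\mathcal A$ and any finitely supported laws $\mu_a$ on $K$. They define a pair $(A,X)$ as in Lemma \ref{L:scale}, with $\mu$ supported on $K$. The function $\iota$ is nondecreasing, with values in $[0,\log|\mathcal A|]$. By telescoping,
\[
\int_1^\infty\big[\iota((\kappa+M)t)-\iota(\kappa t)\big]\frac{dt}t\le\log|\mathcal A|\,\log(1+M/\kappa).
\]
The Cauchy--Schwarz inequality then gives
\[
\int_1^\infty\sqrt{\iota((\kappa+M)t)-\iota(\kappa t)}\,\frac{dt}{t^{1+\eps}}\le C\eps^{-1/2}.
\]
We integrate $\sum_aQ(a)J_{\mu_a}(ta)$ against $2\eps^2t^{-1-\eps}dt$. For $t\ge1$ we use Lemma \ref{L:scale}. For $t\le1$ we use $J_{\mu_a}(ta)\le dMt/2$, which contributes at most $C\eps^2$. Taking the supremum over each $\mu_a$, we arrive at
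\[
\sum_aQ(a)\Psi_\eps(\sqrt a\odot K)\le(1+\kappa)^\eps\Psi_\eps(K)+\eps\KL(Q\|P)+C\eps^{3/2}.
\]
Now divide by $\Psi_\eps(K)\ge(2\pi e)^{-\eps}$. Since $(1+\kappa)^\eps\le1+\eps\kappa$ and $\KL(Q\|P)\le\max_a\log(1/P(a))$, we get
\[
\sum_aQ(a)R(a)^\eps\le1+\eps\kappa+\eps\KL(Q\|P)+C\eps^{3/2}.
\]
The inequality $R^\eps\ge1+\eps\log R$ turns this into
\[
\sum_aQ(a)\log R(a)-\KL(Q\|P)\le\kappa+C\sqrt\eps .
\]
Choosing $Q(a)$ proportional to $P(a)R(a)$ proves \eqref{claim}. If $R\equiv0$, there is nothing to prove.

\smallskip\noindent\emph{Step B (general noise).} For an integer $k\ge1$, let $B_l=k^{-1}\lceil k\min\{(\xi_0^l)^2,k\}\rceil$. The $B_l$ are i.i.d., take finitely many values, and have mean $m_k\in(0,\rho+1/k]$. If $\|\xi_0\|^2\le k$, then $\xi_0\odot K$ is a $1$-Lipschitz image of $\sqrt B\odot K$. In all cases $V_\eps(\xi_0\odot K)\le\|\xi_0\|^2V_\eps(K)$. Applying \eqref{claim} to the law of $B/m_k$, we obtain
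\[
\frac{\E V_\eps(\xi_0\odot K)}{V_\eps(K)}\le\Big(\rho+\frac1k\Big)e^{\kappa+C_{k,\kappa}\sqrt\eps}+\E\big[\|\xi_0\|^2;\ \|\xi_0\|^2>k\big].
\]
It remains to choose $k$ large, then $\kappa$ small, and then $\eps$ small.
\end{proof}

We can now state our first main result.

\begin{theorem}[Uniform global consensus]\label{T:cons}
Assume \eqref{rho} and let $\rho'\in(\rho,1)$. There is a constant $C$, depending only on $d$, $\rho'$ and the law of $\xi_0^1$, such that every solution of \eqref{CBO} satisfies
\[
\E\big[\cD_{k+n}^2\mid\cF_k\big]\le C(\rho')^n\,\cD_k^2,\qquad k,n\ge0 .
\]
In particular, $C$ does not depend on $N$, $\beta$, $L$ or $\cS$.
\end{theorem}

\begin{proof}
Let $K_k$ be the convex hull of the particles at time $k$, and set $K_{j+1}=T_j(K_j)$ for $j\ge k$. The set $K_j$ is compact, connected and $\cF_j$-measurable, and it contains all particles at time $j$. Moreover, $K_{j+1}$ is a $1$-Lipschitz image of $\xi_j\odot K_j$, and $\xi_j$ is independent of $\cF_j$. Lemmas \ref{L:V} and \ref{L:drift} give
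\[
\E[V_\eps(K_{j+1})\mid\cF_j]\le\rho'V_\eps(K_j).
\]
We iterate this inequality and use the two-sided bound in Lemma \ref{L:V}, together with $\diam K_k=\cD_k$.
\end{proof}

No factor smaller than $\rho$ is possible, since $\E[\cD_n^2\mid\cF_0]=\rho^n\cD_0^2$ for $\cS=\R^d$ and $N=2$.

\begin{corollary}[Uniform convergence to a consensus state]\label{C:state}
All particles converge almost surely to a common limit $\w_\infty\in\cS$. There is a constant $C_0$, depending only on $d$ and the law of $\xi_0^1$, such that
\begin{equation}\label{tail}
\E\Big[\max_i\|\w_\infty-\w_n^i\|^2\ \Big|\ \cF_n\Big]\le C_0\cD_n^2,\qquad n\ge0 .
\end{equation}
\end{corollary}

\begin{proof}
By \eqref{step}, the path of each particle after time $n$ has length at most $\sum_{j\ge n}\|\xi_j-\mathbf 1\|\cD_j$. By Minkowski's inequality, independence and Theorem \ref{T:cons}, this sum has conditional $L^2$ norm at most $C\cD_n$. Hence every particle converges almost surely. The limits coincide because $\sum_j\cD_j^2<\infty$ almost surely, and \eqref{tail} follows.
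\end{proof}

\begin{theorem}[Error estimate]\label{T:main}
Assume \eqref{rho}, let the $\w_0^i$ be independent copies of an $\cS$-valued random vector $\w_{in}$, and put $\Lambda=\min\{\beta,N\}$.
\begin{enumerate}
\item[(i)] For all $\beta$ and $N$, we have $\essinf L(\w_\infty)\le\essinf L(\w_{in})$.
\item[(ii)] Suppose that $\w_{in}$ is bounded and that its support contains a global minimizer $\w^*$ which is well separated:
\[
\omega(\delta):=\sup\{\|x-\w^*\|:x\in\cS,\ f(x)\le\delta\}\to0\quad\text{as }\delta\to0 .
\]
(For compact $\cS$, this just means that the minimizer is unique.) Then
\[
\E\|\w_\infty-\w^*\|^2\to0\quad\text{and}\quad\E L(\w_\infty)\to L^*\qquad\text{as }\Lambda\to\infty .
\]
\item[(iii)] Suppose that $\cS$ is compact and that, for some $c_0>0$ and $q,k\ge1$,
\begin{equation}\label{growth}
f(x)\ge c_0\|x-\w^*\|^q\ \ (x\in\cS),\qquad\PP(\|\w_{in}-\w^*\|\le r)\ge c_0r^k\ \ (0<r\le1).
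\end{equation}
If $q>1$, then for every $0<\theta'<\theta:=\log(1/\rho)/\log q$ and all $\Lambda\ge3$,
\[
\E\|\w_\infty-\w^*\|^2\le C(\log\Lambda)^{-\theta'} .
\]
Here $C$ depends on $L$ only through $C_L$, $c_0$ and $q$.
\item[(iv)] Suppose that $\cS$ is compact, that \eqref{growth} holds with $1\le q\le2$, and that $f(x)\le C\|x-\w^*\|^q$ on $\cS$. The last condition is automatic for $q=1$. Then there is $\alpha>0$ such that $\E\|\w_\infty-\w^*\|^2\le C\Lambda^{-\alpha}$ for all $\Lambda\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $x$ be in the support of $\w_{in}$, and let $r>0$. With positive probability, all initial particles lie within distance $r$ of $x$. By \eqref{tail}, the conditional mean of $L(\w_\infty)$ on this event is at most $L(x)+C_L(1+2\sqrt{C_0})r$. Let $r\to0$ and take the infimum over $x$.

\smallskip
(ii) We work with
\[
F_n:=-\frac1\beta\log\Big(\frac1N\sum_ie^{-\beta f(\w_n^i)}\Big),\qquad s_n:=\sum_ip_n^i\|\w_n^i-\w^*\| .
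\]
The average inside the logarithm is the quantity followed in \cite{B,CCTT,HJK2}. Our bounds for $s_n$ in terms of $F_n$ are a form of the quantitative Laplace principle of \cite{FKR}. The identity $F_n=\sum_ip_n^if(\w_n^i)+\beta^{-1}\sum_ip_n^i\log(Np_n^i)$ and the definition of $F_n$ show that
\begin{equation}\label{F1}
\sum_ip_n^if(\w_n^i)\le F_n\le\max_if(\w_n^i).
\end{equation}
By Jensen's inequality, \eqref{step} and $\|\bar\w_n-\w^*\|\le s_n$,
\begin{equation}\label{F2}
\begin{aligned}
F_{n+1}-F_n&=-\frac1\beta\log\sum_ip_n^ie^{-\beta(f(\w_{n+1}^i)-f(\w_n^i))}\\
&\le\sum_ip_n^i\big(f(\w_{n+1}^i)-f(\w_n^i)\big)\le2C_L\|\xi_n-\mathbf 1\|s_n .
\end{aligned}
\end{equation}
We also have $\|\w_\infty-\w^*\|\le s_n+\max_i\|\w_\infty-\w_n^i\|$. Since $\w_{in}$ is bounded, Theorem \ref{T:cons} and \eqref{tail} give, for $\rho'\in(\rho,1)$ and all $n$,
\begin{equation}\label{split}
\E\|\w_\infty-\w^*\|^2\le2\E s_n^2+C(\rho')^n .
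\end{equation}

Let $R$ be a bound for $\|\w_{in}-\w^*\|$, and put $m(r)=\PP(\|\w_{in}-\w^*\|\le r)>0$. By Chebyshev's inequality, at least $Nm(r)/2$ initial particles lie within distance $r$ of $\w^*$, except with probability at most $4/(Nm(r))$. Hence
\begin{equation}\label{F0}
\E F_0\le C_Lr+\frac1\beta\log\frac2{m(r)}+\frac{4C_LR}{Nm(r)},\qquad r>0,
\end{equation}
and $\E F_0\to0$ as $\Lambda\to\infty$.

By \eqref{CBO} and induction, all particles at time $n$ lie within distance $R_n:=R\prod_{j<n}(1+2\|\xi_j\|)$ of $\w^*$. The variable $R_n$ is square integrable and does not depend on $\beta$ or $N$. Markov's inequality and \eqref{F1} give
\[
s_n\le\omega(\delta)+R_nF_n/\delta\qquad\text{for all }\delta>0.
\]
So if $F_n\to0$ in probability, then $s_n\to0$ in probability, and then $F_{n+1}\to0$ in probability by \eqref{F2}. By induction and the domination $s_n\le R_n$, we get $\E s_n^2\to0$ for each fixed $n$. In \eqref{split} we let $\Lambda\to\infty$ and then $n\to\infty$. The convergence of $\E L(\w_\infty)$ follows because $L$ is Lipschitz.

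\smallskip
(iii) Put $u_n=\E F_n$. Taking $r=\Lambda^{-1/(k+1)}$ in \eqref{F0} gives $u_0\le C\Lambda^{-1/(k+1)}$. By \eqref{growth}, \eqref{F1} and Jensen's inequality,
\begin{equation}\label{sq}
s_n^q\le\sum_ip_n^i\|\w_n^i-\w^*\|^q\le F_n/c_0 .
\end{equation}
Since $s_n\le\diam\cS$, the estimate \eqref{split} becomes
\begin{equation}\label{split2}
\E\|\w_\infty-\w^*\|^2\le Cu_n^{1/q}+C(\rho')^n .
\end{equation}
Since $u_n\le C_L\diam\cS$, \eqref{F2} and \eqref{sq} give $u_{n+1}\le Bu_n^{1/q}$ with a constant $B\ge1$. For $q>1$ it follows that
\[
u_n\le B^{q/(q-1)}u_0^{q^{-n}}\le C\exp\Big(-\frac{q^{-n}\log\Lambda}{k+1}\Big).
\]
Fix $\delta\in(0,1)$ and take $n=\lceil(1-\delta)\log\log\Lambda/\log q\rceil$. Then the right side of \eqref{split2} is at most
\[
Ce^{-c(\log\Lambda)^\delta}+C(\log\Lambda)^{-(1-\delta)\log(1/\rho')/\log q}.
\]
We conclude by taking $\delta$ close to $0$ and $\rho'$ close to $\rho$.

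\smallskip
(iv) The bound on $u_0$ and the estimates \eqref{sq} and \eqref{split2} remain valid. By \eqref{step},
\[
\|\w_{n+1}^i-\w^*\|\le(1+\|\xi_n-\mathbf 1\|)\big(\|\w_n^i-\w^*\|+s_n\big).
\]
The upper bound on $f$ and \eqref{sq} yield $\sum_ip_n^if(\w_{n+1}^i)\le C(1+\|\xi_n-\mathbf 1\|)^qF_n$. Since $q\le2$, the first inequality in \eqref{F2} gives $u_{n+1}\le Bu_n$ with a constant $B\ge2$. Now take $n=\lfloor\log\Lambda/(2(k+1)\log B)\rfloor$ in \eqref{split2}.
\end{proof}

The logarithmic rate in (iii) reflects the behavior of the algorithm. Near a corner of $\cS$, averaging equally good particles can pull the whole swarm from distance $t$ to distance about $t^{1/q}$ from the minimizer in one step. This can be repeated at every step until the swarm has collapsed.

\begin{theorem}[Sharpness of the error estimate]\label{T:sharp}
Assume \eqref{rho}. Let $q>1$, let $\cS=[0,1]^2$, and let $\w_{in}$ be uniform on $\cS$. Suppose that an interval $\mathcal I=[\xi_-,\xi_+]\subset(0,1)$ satisfies $\xi_+^q<\xi_-$ and $\varpi:=\PP(\xi_0^1\in\mathcal I)>0$. Set
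\[
\tilde\rho=\varpi\,\E\big[(\xi_0^1)^2;\ \xi_0^1\in\mathcal I\big],\qquad\tilde\theta=\frac{\log(1/\tilde\rho)}{\log q}.
\]
There are constants $c,C_L,\Lambda_0>0$ with the following property. For all $\beta,N$ with $\Lambda\ge\Lambda_0$, there is a $C_L$-Lipschitz function $L$ with $L(0)=0$ and $L(x)\ge\|x\|_\infty^q$ on $\cS$, so that $\w^*=0$, and such that
\[
\E\|\w_\infty-\w^*\|^2\ge c(\log\Lambda)^{-\tilde\theta}.
\]
If $\varpi=1$, then $\tilde\theta=\theta$.
\end{theorem}

The case $\varpi=1$ occurs whenever $\eta_0^1$ is bounded, $\lambda h<1$ and $\sigma$ is small enough. For Gaussian noise, any sufficiently short interval around $1/2$ is admissible.

\begin{proof}
The constants $A_0\ge2$ and $\gamma\in(0,\frac12)$ are fixed in Step C. Throughout, $\Lambda$ is large in terms of these constants, $q$ and $\mathcal I$.

\smallskip\noindent\emph{Step A (the objective).} Let $q_1=(1+q)/2$, fix $\frac12<\alpha<\frac{q_1}{q_1+1}$, and put $\tau=\max\{\beta^{-1},N^{-\alpha}\}$. Then $\alpha\log\Lambda\le\log(1/\tau)\le\log\Lambda$. Define $n$ by $q^{n-1}<\log(1/\tau)\le q^n$. For $\tilde q\in[q_1,q]$, set
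\[
t_n=\xi_-^n,\qquad r_j=t_{j+1}/A_0,\qquad t_j=r_j^{\tilde q}\qquad(0\le j<n).
\]
Then $\log(1/t_0)=n\tilde q^{\,n}\log(1/\xi_-)+(\tilde q+\dots+\tilde q^{\,n})\log A_0$. For large $n$, this exceeds $q^n$ when $\tilde q=q$, and it is less than $q^{n-1}$ when $\tilde q=q_1$. By continuity we can choose $\tilde q$ so that $t_0=\tau$. The ratios $r_j/t_j\ge t_j^{-(1-1/q_1)}$ are uniformly large. In particular, $t_j\le\gamma t_{j+1}/2$.

Let $\psi$ be the continuous function equal to $t_0$ on $[0,t_0]$, to $t_j$ on $[\gamma t_j,t_j]$ for $1\le j\le n$, and to $t_n$ on $[t_n,\infty)$, and affine on the remaining intervals. It is nondecreasing and $(2/\gamma)$-Lipschitz, and
\[
\min\{s,t_n\}\le\psi(s)\le\max\{t_0,s/\gamma\}.
\]
We define
\[
u(x)=\max\big\{\min\{x_1,x_2\},\|x\|_\infty^{\tilde q}\big\},\qquad
L(x)=\min\Big\{\frac{\|x\|_\infty}\gamma,\ \max\{\psi(u(x)),\|x\|_\infty^q\}\Big\}.
\]
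Then $L$ is $(2q/\gamma)$-Lipschitz, $L(0)=0$ and $L(x)\ge\|x\|_\infty^q$. Since $u(x)\le\|x\|_\infty$, the minimum defining $L$ equals its second entry outside $W:=[0,\gamma t_0]^2$.

\smallskip\noindent\emph{Step B (the initial sample).} By a rectangle we mean a set $U=[0,s_1]\times[0,s_2]$, with area $|U|$. Let $v_0=t_0r_0/512$, and let $\Omega_1$ be the event that:
\begin{itemize}
\item every rectangle $U\subset\cS$ with $|U|\ge v_0$ contains a fraction between $|U|/8$ and $8|U|$ of the initial particles;
\item if $\tau>1/\beta$, no initial particle lies in $W$.
\end{itemize}
The first property holds if each of the $O(\log^2N)$ rectangles in $\cS$ with sides of the form $2^{-m}$ and area at least $v_0/4$ contains a fraction between half and twice its area. By Chebyshev's inequality, each of these conditions fails with probability at most $16/(Nv_0)\le CN^{\alpha(1+1/q_1)-1}$. The second property fails with probability at most $N^{1-2\alpha}$. Both exponents are negative, so $\PP(\Omega_1)\ge\frac12$.

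Fix an integer $k_0\ge1$ with $\sqrt{C_0}\,\xi_+^{k_0}\le1/64$. Let $\Omega_2$ be the event that $\xi_j\in\mathcal I^2$ for all $j<n+k_0$. We work on $\Omega_1\cap\Omega_2$.

\smallskip\noindent\emph{Step C (the swarm leaves the minimizer).} Up to time $n+k_0$, each coordinate is updated by a convex combination, so the projection is inactive. Hence $\w_j^i=b_j+\ell_j\odot\w_0^i$, where $b_0=0$, $\ell_0=\mathbf 1$ and
\begin{equation}\label{corner}
\ell_{j+1}=\xi_j\odot\ell_j,\qquad b_{j+1}=b_j+(\mathbf 1-\xi_j)\odot(\bar\w_j-b_j).
\end{equation}
We prove by induction that $b_j\in[\gamma t_j,t_j/2]^2$ for $1\le j\le n$. Fix $0\le j<n$, assume this inclusion for $b_j$ if $j\ge1$, and write $t=t_j$ and $r=r_j$. Set
\[
\mathfrak m=\frac{\ell_j^1\ell_j^2}N\sum_i\delta_{\w_j^i-b_j},\qquad g(z)=e^{-\beta(L(b_j+z)-t)},
\]
so that $\bar\w_j-b_j=\int zg\,d\mathfrak m\big/\int g\,d\mathfrak m$.

For every rectangle $U$ with $|U|\ge v_0$, we have $\mathfrak m(U)\le8|U|$. To see this, take the preimage of $U$ in $\cS$ under $x\mapsto\ell_j\odot x$, and enlarge it to area $v_0$ if necessary. If moreover $U\subset[0,r]^2$, then $\mathfrak m(U)\ge|U|/8$, because $\ell_j^l\ge\xi_-^n\ge r$.

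For $z\in U=[0,r/2]\times[0,t/2]$ we have $u(b_j+z)\le t$, and hence $L(b_j+z)\le t$ and $g(z)\ge1$. Also $\mathfrak m(U)\ge tr/32$, while the part of $U$ with $z_1\le r/256$ has mass at most $tr/64$. The same holds with the coordinates exchanged. Therefore
\begin{equation}\label{low}
\int g\,d\mathfrak m\ge2^{-5}tr,\qquad\int z_lg\,d\mathfrak m\ge2^{-14}tr^2\qquad(l=1,2).
\end{equation}

For the reverse bounds, we claim that $g(z)\le e^{1-L(x)/t}$ at every particle $x=b_j+z$. If $L(x)\ge t$, this follows from $\beta t\ge1$. If $L(x)<t$, the induction hypothesis forces $j=0$, and then $x\in W$. On $\Omega_1$ this implies $\beta t=1$, so equality holds.

Let $k$ be an integer with $1\le k\le t_n/t$. If $L(x)<kt$, then $u(x)\le kt$. Thus $z$ lies in $[0,kr]\times[0,kt]$ or in its mirror image. The particles with $(k-1)t\le L<kt$ therefore have mass at most $16k^2tr$, and they satisfy $g\le e^{2-k}$ and $\|z\|_\infty\le kr$. The particles in none of these layers have mass at most one and satisfy $g\le e^{2-r/t}\le tr^2$. Summing over $k$ gives
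\[
\int g\,d\mathfrak m\le Ctr,\qquad\int z_lg\,d\mathfrak m\le Ctr^2
\]
with an absolute constant $C$. Together with \eqref{low}, this shows that $\bar\w_j-b_j\in[c_1r,C_1r]^2$ for absolute constants $0<c_1<1<C_1$. We now fix
\[
A_0=2(C_1+1),\qquad\gamma=(1-\xi_+)c_1/A_0 .
\]
Since $t_{j+1}=A_0r$, \eqref{corner} gives $b_{j+1}\in[\gamma t_{j+1},t_{j+1}/2]^2$. This closes the induction.

\smallskip\noindent\emph{Step D (the limit).} At time $n$, the swarm lies in the box $b_n+[0,\ell_n^1]\times[0,\ell_n^2]$. On this box $u\ge\gamma t_n$ and $\|x\|_\infty^q\le(2\xi_+^n)^q\le t_n$, where we use $\xi_+^q<\xi_-$. So $L$ is constant on the box. During the next $k_0$ steps the swarm stays there, and $\bar\w_j$ is its arithmetic mean, which is conserved. For each $l$, at most half of the initial particles have $l$-th coordinate below $1/16$. Hence
\[
\|\bar\w_{n+k_0}\|\ge\|\ell_n\|/32,\qquad\cD_{n+k_0}\le\xi_+^{k_0}\|\ell_n\| .
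\]
By \eqref{tail} and the choice of $k_0$, we have $\E[\|\w_\infty\|^2\mid\cF_{n+k_0}]\ge2^{-12}\|\ell_n\|^2$ on $\Omega_1\cap\Omega_2$. By independence,
\[
\E\|\w_\infty\|^2\ge2^{-13}\,\E\big[(\ell_n^1)^2;\ \Omega_2\big]=2^{-13}\varpi^{2k_0}\tilde\rho^{\,n}.
\]
Since $q^{n-1}<\log\Lambda$, we have $\tilde\rho^{\,n}\ge\tilde\rho\,(\log\Lambda)^{-\tilde\theta}$.
\end{proof}

\begin{remark}
1. We compare Theorem \ref{T:main} with Theorem 3.6 of \cite{B}.
\begin{itemize}
\item Part (i) contains that theorem, with $E(\beta)=0$ and without its well-preparedness condition. Parts (ii)--(iv) control the mean error for a fixed initial law.
\item Part (ii) needs a bounded initial law and a well-separated minimizer, which \cite{B} does not assume. Uniqueness cannot simply be dropped. Take $\cS=[0,1]$, $L(x)=\min\{x,1-x\}$, $\w_{in}$ uniform on $\{0,1\}$, and $\mathcal I$ as in Theorem \ref{T:sharp}. For $N\ge8$, we have $\bar\w_0\in[\frac14,\frac34]$ with probability at least $\frac12$. If also $\xi_0,\dots,\xi_{k-1}\in\mathcal I$, then $L(\w_k^i)\ge(1-\xi_+)/4$ for all $i$, and $\cD_k\le\xi_+^k$. For a large fixed $k$, \eqref{tail} gives $\E L(\w_\infty)\ge c>0=L^*$, uniformly in $\beta$ and $N\ge8$.
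\item The constants depend on $d$ and may be very large. For Gaussian noise, the worst-case error lies between two negative powers of $\log\Lambda$, and we do not determine the exact power.
\end{itemize}

\noindent2. Corollary 3.3 of \cite{B} states a bound for $\E\|\w_n^i-\bar\w_n\|^2$ that is independent of $N$, but its proof treats $\bar\w_n$ as an unweighted average. We have not used it. For bounded initial data, Theorem \ref{T:cons} gives a bound of this kind for the weighted average, with different constants.
\end{remark}

\section{Financial application with a convergence rate}\label{sec:4}

In this section we return to the portfolio problem that was solved numerically in \cite{B}. The feasible set is the simplex
\[
\cS=\{x\in\R^d:\ \mathbf 1\cdot x=1,\ x_l\ge0\text{ for all }l\},\qquad d\ge2 .
\]
An optimal portfolio often omits some assets. Then $f$ typically grows linearly in some directions and quadratically in others, so Theorem \ref{T:main}(iv) does not apply. We show that the rate is algebraic nevertheless.

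\subsection{The Sharpe ratio problem}
Let $\boldsymbol\mu$ be the vector of expected excess returns and $\Sigma$ their covariance matrix, as in the mean-variance theory of \cite{M}. Maximizing the Sharpe ratio means minimizing
\begin{equation}\label{sharpe}
L(x)=-\frac{\boldsymbol\mu\cdot x}{\varsigma(x)},\qquad\varsigma(x)=\sqrt{x^\top\Sigma x}.
\end{equation}

\begin{lemma}\label{L:sharpe}
If $\Sigma$ is positive definite and $\boldsymbol\mu$ has a positive entry, then the function \eqref{sharpe} has the following property.
\begin{enumerate}
\item[(H)] $L$ is $C^2$ near $\cS$, and there are $c_0,s_0>0$ such that $f(x)\ge c_0\|x-\w^*\|^2$ on $\cS$ and $\{x\in\cS:f(x)\le s\}$ is convex for all $s\le s_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\w^*$ be a minimizer and put $s_0=-L^*>0$. Then $f(x)=(s_0\varsigma(x)-\boldsymbol\mu\cdot x)/\varsigma(x)$. The Hessian of $\varsigma$ at $x\in\cS$ is positive semidefinite with kernel $\R x$, which meets $\mathbf 1^\perp$ only at $0$. By compactness, the numerator is strongly convex on $\cS$. It attains its minimum $0$ at $\w^*$, which gives the quadratic growth. Finally, $f(x)\le s$ is equivalent to $(s_0-s)\varsigma(x)\le\boldsymbol\mu\cdot x$, a convex condition for $s\le s_0$.
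\end{proof}

\subsection{An algebraic error estimate}

\begin{theorem}[Error estimate on the simplex]\label{T:fin}
Assume \eqref{rho}, $\lambda h\le1$ and \textup{(H)}. There is a constant $C_*>0$, depending only on $L$ and $d$, such that for every
\[
0<\alpha<\alpha_*:=\frac{\log(1/\rho)}{\log(1/\rho)+2\log(1+C_*\sigma\sqrt h)},
\]
all $\beta,N\ge2$ and all initial data in $\cS$,
\[
\E[L(\w_\infty)\mid\cF_0]-L^*\le C\Big(\min_if(\w_0^i)+\frac{\log(N\beta)}\beta\Big)^\alpha .
\]
\end{theorem}

\begin{proof}
Let $G_n=\min_if(\w_n^i)$, $\delta=\log(N\beta)/\beta\ge1/\beta$ and $b=\sigma\sqrt h<1$. Suppose first that $s:=G_n+\delta\le s_0$. The particles with $f>s$ have total weight at most $Ne^{-\beta\delta}=1/\beta$. Let $\tilde\w$ be the weighted average of the other particles. Then $\|\tilde\w-\bar\w_n\|\le\sqrt2/\beta$, and one of these particles, say $x=\w_n^i$, satisfies $\eta_n\cdot(x-\tilde\w)\ge0$. Put
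\[
z=\tilde\w+(1-\lambda h)(x-\tilde\w),\qquad v=b\,\eta_n\odot(x-\tilde\w),\qquad y=\Pi_\cS[z+v].
\]
Comparing with \eqref{CBO}, we have
\begin{equation}\label{close}
\|\w_{n+1}^i-y\|\le\sqrt2\,\|\xi_n-\mathbf 1\|/\beta .
\end{equation}

In this paragraph, constants depend only on $L$ and $d$. By (H), the points $x,\tilde\w,z$ lie in $\{f\le s\}$, and hence within distance $C\sqrt s$ of $\w^*$. Thus $\|y-z\|\le\|v\|\le Cb\|\eta_n\|\sqrt s$. Set $g_l=\partial_lL(\w^*)-\min_k\partial_kL(\w^*)\ge0$. The vectors $g$ and $\nabla L(\w^*)$ act identically on $\mathbf 1^\perp$, and $g\cdot\w^*=0$ by first-order optimality. Taylor's formula and (H) give $g\cdot x'\le Cf(x')$ for all $x'\in\cS$, and
\[
f(y)\le f(z)+g\cdot(y-z)+C\sqrt s\,\|v\|+C\|v\|^2 .
\]
The projection onto the simplex has the form $y_l=(z_l+v_l-\tau)_+$ for a scalar $\tau$. By the choice of $x$ we have $\mathbf 1\cdot(z+v)\ge1$, and so $\tau\ge0$. Therefore $y_l\le z_l+|v_l|$, and
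\[
g\cdot(y-z)\le b\|\eta_n\|(g\cdot x+g\cdot\tilde\w)\le Cb\|\eta_n\|s .
\]
Altogether, $f(y)\le(1+Cb\|\eta_n\|+Cb^2\|\eta_n\|^2)s$.

Let $\tilde G_n=\min\{G_n,s_0\}$ and $\Gamma=1+C_*b$, with $C_*$ large enough in terms of $L$ and $d$. The last bound and \eqref{close} give
\[
\E[\tilde G_{n+1}\mid\cF_n]\le\Gamma\tilde G_n+C\delta .
\]
This also holds when $G_n+\delta>s_0$, because then $\tilde G_{n+1}\le s_0\le\tilde G_n+\delta$. Since $f$ is bounded, $G_n\le C\tilde G_n$. Iterating, and using Theorem \ref{T:cons} and \eqref{tail}, we obtain
\[
\E[f(\w_\infty)\mid\cF_0]\le C\Gamma^n(G_0+\delta)+C(\rho')^{n/2}\qquad\text{for all }n\ge0 .
\]
If $G_0+\delta\ge1$, the claim is trivial. Otherwise we choose the least $n$ with $(\sqrt{\rho'}/\Gamma)^n\le G_0+\delta$, and take $\rho'$ close to $\rho$.
\end{proof}

Suppose finally that the initial particles are independent projections onto $\cS$ of a nondegenerate Gaussian vector, the type of initialization used in \cite{B}. Their law dominates a positive multiple of the uniform law on $\cS$, so $\E G_0\le CN^{-1/(d-1)}$. By Lemma \ref{L:sharpe}, Theorem \ref{T:fin} and Jensen's inequality, the expected loss in Sharpe ratio is at most
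\[
C\Big(N^{-1/(d-1)}+\frac{\log(N\beta)}\beta\Big)^\alpha,\qquad0<\alpha<\alpha_* .
\]
For fixed $\lambda$ and $h$, the exponent $\alpha_*$ tends to $1$ as $\sigma\to0$.

\end{document}
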